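# The Optimal Breakdown Point of the Wavelet Variance: an Aliasing Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many arbitrary outliers can be tolerated when the wavelet variance of a Gaussian random field with unknown spectrum is to be estimated within a constant factor. For every Daubechies filter, the best breakdown point of any estimator at the scales $(j_1,\dots,j_D)$ is exactly $\frac12\prod_d 2^{-\max(j_d-1,1)}$. For a time series this is $2^{-j}$ at scale $j\ge2$, whatever the length of the filter. The answer is set by the zeros of the transfer function, and in one dimension we obtain it for every finite filter. The optimum is attained by a trimmed estimator, which can be made asymptotically equivalent to the standard estimator on clean data. We also find the order of the minimax bias, and we give a deformation of the Haar analysis of variance whose optimal breakdown point does not decay with the scale.

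**Keywords and phrases:** Breakdown Point, Wavelet Variance, Random Fields, Aliasing, Maximum Bias.

## 1. Introduction

The Wavelet Variance (WV) splits the variance of a time series or random field into contributions from dyadic scales (Percival, 1995; Percival and Walden, 2000; Mondal and Percival, 2012b). It serves as a descriptive tool and as the input of moment-based procedures, so its sensitivity to outliers has received some attention. Mondal and Percival (2012a) proposed a first M-estimator. Guerrier and Molinari (2016) applied Huber's Proposal 2 to the wavelet coefficients of a random field, and Guerrier et al. (2022) based robust parametric inference on this estimator.

The robustness guarantee for the latter estimator is a bounded influence function, which concerns infinitesimal contamination. The global question seems not to have been asked: *what fraction of outliers can any estimator of the WV tolerate?* One outlier enters many wavelet coefficients, so an M-estimator computed from them tolerates a fraction inversely proportional to the size of the filter. This might merely be the price of filtering first. The WV is a linear combination of variogram values, each involving only two observations, so one could hope for a breakdown point that does not depend on the scale.

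The goal of this paper is to answer the question exactly. We attach to each filter $h$ a number $\delta(h)$, its aliasing density, and prove the following results.

- No estimator has breakdown point above $\delta(h)/2$. This holds for every filter in every dimension, even for finitely dependent Gaussian fields.
- The value $\delta(h)/2$ is attained for every one-dimensional filter, and for all Daubechies filters in every dimension. For the latter it depends on the scales but not on the number of vanishing moments.
- For Daubechies filters, Huber's Proposal 2 has maximum bias of the best possible order, although it generally misses the optimal breakdown point.

The paper is organized as follows. Section 2 defines the breakdown point and the aliasing density. Section 3 states the results and relates them to earlier work. Section 4 applies them to particular filters and Section 5 concludes. The proofs are in Appendix A.

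## 2. Breakdown and Aliasing

We use the following notation.

- $Q_K=\{1,\dots,K\}^D$: the observation grid, with $N=K^D$ sites. Unless stated otherwise, limits are taken as $K\to\infty$ with the filter fixed.
- $\Delta(x,z)$: the number of sites of $Q_K$ at which $x$ and $z$ differ.
- $h$: a nonzero real filter, the smallest box containing its support being $\mathcal L=\prod_d\{0,\dots,L_d-1\}$. We write $L=|\mathcal L|$, and $\ell$ for the number of nonzero entries of $h$.
- $B^\circ=\{k:k-\mathcal L\subset B\}$: the sites at which $(h*x)_k=\sum_l h_lx_{k-l}$ is computed from the values of $x$ on a box $B$.
- $e(x)=\exp(2\pi \mathrm{i}x)$ and $e_f(k)=e(f\cdot k)$, for frequencies $f\in(\mathbb R/\mathbb Z)^D$.
- $H(f)=\sum_lh_le(-f\cdot l)$: the transfer function. When $D=1$, $\mu(\omega)\ge0$ is the multiplicity of $\omega$ as a zero of $H$.
- $\mathcal G$: the random fields $X$ on $\mathbb Z^D$ whose coefficients $W=h*X$ form a centred, stationary, ergodic Gaussian field with variance $\nu^2(X)>0$. This variance is the WV. The field $X$ itself need not be stationary.
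- $\mathcal G_0\subset\mathcal G$: the centred stationary Gaussian fields with finitely supported covariance and strictly positive spectral density.

**Definition 2.1.** *An estimator is any sequence of Borel functions $\hat\nu^2:\mathbb R^{Q_K}\to[0,\infty]$. It resists $\varepsilon$ on a class of fields, with constant $C<\infty$, if every $X$ in the class satisfies*

$$\mathbb P\Big[\,C^{-1}\le \frac{\hat\nu^2(z)}{\nu^2(X)}\le C\ \text{ for all } z \text{ with } \Delta(z,X)\le\varepsilon N\Big]\to1 .$$

*Its breakdown point is the supremum of the fractions $\varepsilon$ that it resists with some constant.*

Thus $\log C$ bounds the asymptotic maximum bias on the logarithmic scale, which is the scale on which the WV is usually plotted.

**Remark 2.1.** *The constant may depend on $h$ and $\varepsilon$, but not on the unknown field. Familiar estimators have this uniformity for small $\varepsilon$. Since $\varepsilon N$ outliers alter at most $\varepsilon\ell N$ coefficients, the median of the squared coefficients resists every $\varepsilon<1/(2\ell)$ on $\mathcal G$.*

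A *mask* is a complex function $p$ on $\mathbb Z^D$ which is periodic in every coordinate and has mean one. Equivalently,

$$p=1+\sum_{\xi\in\Xi(p)}c_\xi e_\xi,\qquad c_\xi\ne0,$$

where $\Xi(p)$ is a finite set of nonzero rational frequencies. Let $\operatorname{dens}(p)$ be the fraction of sites at which $p\neq0$.

**Definition 2.2.** *A mask is admissible for $h$ if*

$$\inf_{f:\,H(f)\ne0}\ \sum_{\xi\in\Xi(p)}\frac{|H(f+\xi)|^2}{|H(f)|^2}=0. \tag{2.1}$$

*The aliasing density $\delta(h)$ is the infimum of $\operatorname{dens}(p)$ over admissible masks.*

The mask $p\equiv1$ is admissible, so $\delta(h)\le1$. To interpret (2.1), multiply a narrow-band signal at frequency $f$ by $p$ and add it to the data. Only a fraction $\operatorname{dens}(p)$ of the observations changes, yet the whole signal is added, together with aliases at the frequencies $f+\xi$. Under (2.1), the field can have spectral peaks which conceal these aliases while contributing almost nothing to the WV.

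When $D=1$, the ratio $|H(f+\xi)/H(f)|$ has exact order $|f-\omega|^{\mu(\omega+\xi)-\mu(\omega)}$ near $\omega$. By compactness of the circle, $p$ is therefore admissible if and only if, for some $\omega$,

$$\mu(\omega+\xi)>\mu(\omega)\quad\text{for all }\xi\in\Xi(p). \tag{2.2}$$

**Example 2.1.** *The variogram at lag $m$ corresponds to $H(f)=1-e(-mf)$. Let $w_m$ be the square wave of period $2m$ which equals $2$ on $\{0,\dots,m-1\}$ and $0$ on $\{m,\dots,2m-1\}$. Its nonzero frequencies are odd multiples of $1/(2m)$, so (2.2) holds with $\omega=1/(2m)$. Hence $\delta(h)\le1/2$.*

**Example 2.2.** *Take the Daubechies wavelet filter with $R$ vanishing moments at scale $j$, and let $m=2^{j-1}$. Its length is $(2^j-1)(2R-1)+1$. Up to strictly positive continuous factors, the basic wavelet and scaling filters have gains $|\sin\pi f|^R$ and $|\cos\pi f|^R$ (Percival and Walden, 2000, Chapter 4). Up to such a factor, $|H(f)|$ therefore equals*

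$$|\sin\pi mf|^R\prod_{i=0}^{j-2}|\cos\pi2^if|^R=\frac{|\sin\pi mf|^{2R}}{|m\sin\pi f|^R}.$$

*The zeros are $0$, with multiplicity $R$, and $1/m,\dots,(m-1)/m$, with multiplicity $2R$. The comb $m\mathbf 1_{m\mathbb Z}=\sum_{i=0}^{m-1}e_{i/m}$ satisfies (2.2) with $\omega=0$. Hence $\delta(h)\le1/m$.*

## 3. The Optimal Breakdown Point

We start with the limits that apply to all estimators.

**Theorem 3.1.** *Let $h$ be any filter in any dimension. If an estimator resists $\varepsilon>0$ on $\mathcal G_0$ with constant $C$, then*

$$\varepsilon\le\frac{\delta(h)}2\qquad\text{and}\qquad C^2\ge1+12^{-D}\frac{\varepsilon}{\delta(h)}.$$

The proof is in Appendix A.1. To attain the first bound, we take the smallest sample WV that can be reached by editing a given number of observations. Choose integers $b=b_K\le K$ with $b\to\infty$. Cut each axis into intervals of length $b$, the last possibly shorter, so that $Q_K$ is partitioned into tiles. Let $I$ be the union of the sets $B^\circ$ over the tiles $B$, and define

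$$\check\nu^2(z)=\min\Big\{\frac1N\sum_{k\in I}(h*y)_k^2\ :\ \Delta(y,z)\le\alpha N\Big\}. \tag{3.1}$$

**Remark 3.1.** *The simplest choice is $b=K$. If instead $b^D\le\log_2N$, then (3.1) can be computed in polynomially many arithmetic operations. Each tile has at most $N$ possible sets of edited sites, each set gives a least squares problem, and dynamic programming divides the budget among the tiles.*

We need one of two conditions.

**(C1)** $D=1$.

**(C2)** $h$ is a tensor product of one-dimensional filters $h_1,\dots,h_D$. For each $d$ there is an integer $m_d\ge1$ such that all zeros of $H_d$ lie in $\{0,1/m_d,\dots,(m_d-1)/m_d\}$, and one of the following holds.

- (a) $m_d\ge2$, and the nonzero points of this set have a common multiplicity which exceeds that of $0$. We then put $\delta_d=1/m_d$.
- (b) All points of this set have the same positive multiplicity. We then put $\delta_d=1/2$.

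**Theorem 3.2.** *Under Condition (C1) or (C2), the estimator (3.1) with $\alpha=\delta(h)/2$ resists every $\varepsilon<\delta(h)/2$ on $\mathcal G$. The optimal breakdown point, on $\mathcal G$ as well as on $\mathcal G_0$, is therefore $\delta(h)/2$. Under (C2) we have $\delta(h)=\prod_d\delta_d$.*

The proof is in Appendices A.2 and A.3. By Example 2.2, a Daubechies filter falls under (a) when $j\ge2$ and under (b) when $j=1$. This gives the main application.

**Corollary 3.1.** *For a tensor product of Daubechies wavelet filters at the scales $(j_1,\dots,j_D)$, the optimal breakdown point of the WV is*

$$\frac12\prod_{d=1}^D2^{-\max(j_d-1,\,1)} .$$

The estimator (3.1) is not designed to be consistent, but it can protect one that is.

**Corollary 3.2.** *Under Condition (C1) or (C2) there is $\kappa\in(0,1]$, depending only on $h$, with the following property. Let $\hat\nu^2$ be any estimator that is consistent on $\mathcal G$ in the absence of outliers. Its projection onto the interval $[\check\nu^2/3,\ 2\check\nu^2/\kappa]$ has breakdown point $\delta(h)/2$, and on clean data it equals $\hat\nu^2$ with probability tending to one.*

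The optimal breakdown point thus costs no asymptotic efficiency. Any limit theorem for the original estimator, including a joint one over finitely many scales, remains valid.

### *3.1. Comparison with existing results*

With Huber weights and tuning constant $c$, the estimator of Guerrier and Molinari (2016) is

$$\hat\nu_c^2(z)=\inf\{x>0:\Psi_z(x)\le a(c)\},\qquad \Psi_z(x)=\frac1{|Q_K^\circ|}\sum_{k\in Q_K^\circ}\min\Big\{\frac{(h*z)_k^2}{x},\,c^2\Big\},$$

where $a(c)=\mathbb E\min(\chi_1^2,c^2)$. The following is proved in Appendix A.4.

**Proposition 3.1.**

*(i) There are $c_1,c_2>0$, depending only on $c$, such that $\hat\nu_c^2$ resists $\varepsilon$ on $\mathcal G$ with $\log C\le c_2\varepsilon\ell$ whenever $0<\varepsilon\ell\le c_1$.*

*(ii) If $\ell=L$, as for the Haar filter, then for every $c$ the breakdown point of $\hat\nu_c^2$ is at most $1/(L+1/\delta(h))$.*

Daubechies filters satisfy $\ell\le L\le(4R-2)^D/\delta(h)$. By part (i) and Theorem 3.1, the smallest attainable value of $\log C$ is therefore of order

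$$\varepsilon\,2^{j_1+\dots+j_D}$$

whenever this quantity is small, with constants depending only on $R$ and $D$. The M-estimator attains this order.

Its breakdown point, when $\ell=L$, falls short of the optimum by a factor of at least $(1+L\delta(h))/2$. For the Haar filter with all $j_d\ge2$, this factor is $3/2$ for time series and $5/2$ for images. For $R=4$ and $D=2$, the same expression approaches $98.5$ at coarse scales.

The closest earlier results concern particular estimators of the variogram and the autocovariance. Genton (1998) and Ma and Genton (2000) introduced spatial and temporal breakdown points, which account for the worst placement of the outliers. The latter obtain 25% for their autocovariance estimator; see also Gierse and Fried (2024). The spread of a few bad entries over many derived quantities is studied by Alqallaf et al. (2009) and Raymaekers and Rousseeuw (2023). Upper bounds on breakdown points usually rest on equivariance (Davies and Gather, 2005), which Theorem 3.1 does not assume.

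Several of our tools are borrowed. Bounding the bias through two indistinguishable models is classical (He and Simpson, 1993), and transport distances between stationary processes were used in robustness by Papantoni-Kazakos and Gray (1979). For independent vectors on a subspace, Liu et al. (2021) relate coordinate-level corruption to a Hamming transport distance and to the sparsest vector of the subspace. The estimator (3.1) follows the idea of least trimmed squares (Rousseeuw, 1984). Appendix A.2 uses Szemerédi's theorem as in density versions of the Skolem–Mahler–Lech theorem (see Bézivin, 1989).

## 4. Applications

### 4.1. Time Series

The Allan variance is twice the Haar WV, so its optimal breakdown points at the scales $j=1,2,3,4,5$ are

$$1/4,\quad 1/4,\quad 1/8,\quad 1/16,\quad 1/32 .$$

With 5% of outliers, no estimator has uniformly bounded relative error from the fifth scale on. In the simulations of Guerrier and Molinari (2016), contamination mattered less at coarse scales. In the worst case the ordering is reversed.

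The variogram falls under (C2)(b), so its optimal breakdown point is $1/4$ at every lag. The variance of a moving average of length $m\ge2$ falls under (C2)(a), and its optimal breakdown point is $1/(2m)$.

More generally, the optimum is $1/2$ if $H$ has no zero, by (2.2), and at most $1/4$ otherwise. To see the second claim, take a zero $\omega_0$ of maximal multiplicity. Let $m$ be the largest power of two such that all points $\omega_0+i/m$ have this multiplicity. Some $\omega=\omega_0+(2i+1)/(2m)$ then has smaller multiplicity, and $w_m$ satisfies (2.2) at $\omega$.

### 4.2. A Decomposition with Constant Breakdown Point

The decay in Corollary 3.1 is caused by the zero of the scaling filter at frequency $1/2$. It can be removed. For $0<t<1$ put

$$G(f)=\frac{(1+t)+(1-t)e(-f)}2,\qquad H^{(j)}(f)=\sqrt{1-t^2}\ \frac{1-e(-2^{j-1}f)}2\prod_{i=0}^{j-2}G(2^if).$$

These filters have length $2^j$ and reduce to the Haar filters at $t=0$. Since $|G(f)|^2=1-(1-t^2)\sin^2\pi f$, telescoping gives

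$$\sum_{j=1}^J|H^{(j)}(f)|^2=1-\prod_{i=0}^{J-1}|G(2^if)|^2 .$$

The product tends to zero unless $f$ is a dyadic rational, because otherwise $2^if$ is infinitely often at distance at least $1/4$ from the integers. The tensor products of these filters therefore give an exact analysis of variance for every stationary field with a spectral density.

As $G$ has no zero, each $H^{(j)}$ falls under (C2)(b). The optimal breakdown point is thus $2^{-D-1}$ *at every scale*. For $D=1$ this is the largest value possible for a filter that removes the mean.

The gain has a price in bias. For $\varepsilon$ above the Haar optimum, the constant $C$ must diverge as $t\to0$. Indeed, the pairs of fields built for the Haar filter in Appendix A.1 have arbitrarily large variance ratios, and each ratio is continuous in the filter.

## 5. Conclusion

The optimal breakdown point of the WV is determined by the positions and multiplicities of the zeros of the filter. We have computed it for all Daubechies filters in all dimensions, and characterized it for all filters in one dimension.

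The results have three limits. The least favourable fields have sharp spectral peaks, so assumptions that exclude such peaks may allow more outliers. The constants in Theorem 3.2 and Corollary 3.2 come from compactness and Szemerédi's theorem, so these results give no practical calibration. Finally, we do not know whether $\delta(h)/2$ is attained for every filter when $D\ge2$.

## Appendix A: Proofs

### *A.1. Indistinguishable Fields*

For random fields $U$ and $V$, define the Ornstein-type distance

$$\bar d(U,V)=\limsup_{K\to\infty}\frac1N\inf\mathbb E\,\Delta(U,V),$$

where the infimum is over couplings of their restrictions to $Q_K$. Gluing couplings gives the triangle inequality. Adding the same independent field to $U$ and $V$ does not increase $\bar d$.

**Lemma A.1.** *Suppose that an estimator resists $\varepsilon$ on $\mathcal G_0$ with constant $C$. If $U,V\in\mathcal G_0$ and $\bar d(U,V)<2\varepsilon$, then $\nu^2(V)\le C^2\nu^2(U)$.*

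*Proof.* By Markov's inequality, there are couplings under which $\Delta(U,V)\le2\varepsilon N-2$ with probability bounded away from zero for large $K$. On this event, splitting the disagreements in half gives a data set $z$ within distance $\varepsilon N$ of both $U$ and $V$. The events in Definition 2.1 have probability tending to one. Hence $\nu^2(V)/C\le\hat\nu^2(z)\le C\nu^2(U)$ for some $z$. □

Fix an admissible mask $p$, with period $q$ in every coordinate, and put $\gamma^2=\sum_\xi|c_\xi|^2$. Fix also $\eta>0$, $\theta\ge0$, a frequency $f$ with $H(f)\ne0$, and a multiple $T$ of $q$. A *block* is a translate of $\{0,\dots,T-1\}^D$ by an element of $T\mathbb Z^D$.

Let $u$ be the uniform probability on $\{0,\dots,T-1\}^D$, and let $s_r$ be the squared $\ell^2$ norm of its $r$-fold convolution. The Cauchy–Schwarz and Young inequalities give

$$r^{-D}\le T^Ds_r\le1,\qquad T^Ds_1=1. \tag{A-1}$$

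Let $g$, $g'$ and $g_\xi$, for $\xi\in\Xi(p)$, be independent circular complex Gaussian white noises of unit variance. Let $\zeta$ be an independent real standard Gaussian white noise. Define

$$\begin{aligned}
X&=T^{-D}\zeta+\operatorname{Re}\sum_{\xi\in\Xi(p)} e_{f+\xi}\,(u*g_\xi), &\quad \psi_\theta&=u*(g+\sqrt\theta\,u*g'),\\
Y_\theta&=X+\eta\operatorname{Re}\big[e_f\,(u*\psi_\theta)\big], & Z_\theta&=X+\eta\operatorname{Re}\big[p\,e_f\,(u*\psi_\theta)\big].
\end{aligned}$$

Circularity makes $X$ and $Y_\theta$ stationary, so both belong to $\mathcal G_0$. The field $Z_\theta$ is only an intermediate step.

**Lemma A.2.** *We have*

$$\bar d(X,Z_0)\le\operatorname{dens}(p),\qquad \bar d(Y_\theta,Z_\theta)\le2^D\eta\gamma\sqrt{1+\theta},\qquad \bar d(Z_0,Z_\theta)\le4^D\theta\operatorname{dens}(p).$$

*Proof.* The first bound holds because $X=Z_0$ wherever $p=0$.

For the second, note that $Z_\theta$ is obtained from $Y_\theta$ by replacing each $g_\xi$ by $g_\xi+\eta c_\xi\psi_\theta$. Condition on $\psi_\theta$ and $\zeta$. On a block, the values of all the $g_\xi$ form a standard complex Gaussian vector, and the replacement translates it by a fixed vector $v$. The two laws are within total variation distance $\|v\|$. Couple them maximally, independently over blocks. By (A-1),

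$$\mathbb E\|v\|^2=\eta^2\gamma^2T^D(s_1+\theta s_2)\le\eta^2\gamma^2(1+\theta).$$

The coupling thus fails on a given block with probability at most $\eta\gamma\sqrt{1+\theta}$. The value at a site involves the $g_\xi$ on at most $2^D$ blocks, which gives the bound.

For the third, let $B$ be a block and put $v_B=\sqrt\theta\,u*(g'\mathbf 1_B)$. This vector is supported in a cube of side $2T-1$, and its covariance $\Sigma$ has trace $\theta$. On that cube, the density of $g+v_B$ is at least $\det(\mathrm{Id}+\Sigma)^{-1}\ge1-\theta$ times the density of $g$. The laws of $g$ and $g+v_B$ therefore have a coupling which always agrees outside the cube, and agrees everywhere with probability at least $1-\theta$. This remains true after adding to both a sum of other, independent, $v_{B'}$.

After two convolutions with $u$, a disagreement is confined to a cube of side $4T$. Such a cube contains $(4T)^D\operatorname{dens}(p)$ sites with $p\ne0$. We pass from $Z_0$ to $Z_\theta$ on $Q_K$ by adding, one at a time, the $NT^{-D}(1+o(1))$ vectors $v_B$ that affect $Q_K$. The triangle inequality finishes the proof. □

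*Proof of Theorem 3.1.* Let $\hat u$ be the transfer function of $u$. The WV of $\operatorname{Re}[e_\omega(u^{*r}*g)]$ is

$$\frac12\int|H(\omega+x)|^2|\hat u(x)|^{2r}dx .$$

The measure $T^D|\hat u|^{2r}dx$ has mass $T^Ds_r$. It is dominated by the Fejér kernel $T^D|\hat u|^2dx$, so its mass outside any neighbourhood of zero vanishes as $T\to\infty$. Write $\rho$ for the sum in (2.1). As $T\to\infty$,

$$\frac{2T^D\nu^2(X)}{|H(f)|^2}=\rho+o(1),\qquad \frac{2T^D\nu^2(Y_\theta)}{|H(f)|^2}=\rho+\eta^2T^D(s_2+\theta s_3)+o(1). \tag{A-2}$$

By admissibility, $\rho$ can be made arbitrarily small through the choice of $f$. The bounds of Lemma A.2 depend on neither $f$ nor $T$.

Given $\beta>\delta(h)$, choose $p$ with $\operatorname{dens}(p)<\beta$, then $\eta$ small, then $f$, then $T$. By Lemma A.2, (A-1) and (A-2), we obtain fields with

$$\bar d(X,Y_0)<\beta\quad\text{and}\quad \nu^2(Y_0)/\nu^2(X)\ \text{arbitrarily large}. \tag{A-3}$$

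Lemma A.1 now rules out $2\varepsilon>\delta(h)$. In particular $\delta(h)>0$.

For the bound on $C$, take $\theta=4^{-D}\varepsilon/\delta(h)$ and $\operatorname{dens}(p)<2\delta(h)$. For small $\eta$, Lemma A.2 gives $\bar d(Y_0,Y_\theta)<2\varepsilon$. Letting $T\to\infty$ in Lemma A.1 and using (A-1) and (A-2), we find

$$C^2\ge1+\frac{3^{-D}\eta^2\theta}{\rho+\eta^2}.$$

Letting $\rho\to0$ gives the result. □

### *A.2. Sparse Inputs Cannot Produce a Pure Tone*

Put $\delta_0=\delta(h)$ when working under (C1), and $\delta_0=\prod_d\delta_d$ when working under (C2).

Consider first a one-dimensional filter of length $L$ and a frequency $\omega$. Call a finite set $A\subset\mathbb Z$ *blocking* if no mask satisfying (2.2) at $\omega$ vanishes on all of $A$. Translates of blocking sets are blocking.

Let $\chi(\lambda)=\sum_lh_l\lambda^{L-1-l}$. Its roots are nonzero, and $e(f)$ is a root of multiplicity $\mu(f)$. Let $\Lambda$ consist of $e(\omega)$ and the roots of $\chi$. Choose $q\ge1$ such that every root of unity which is a ratio of two elements of $\Lambda$ is a $q$-th root of unity. Any multiple of $q$ has the same property, and every mask satisfying (2.2) at $\omega$ has period $q$.

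**Lemma A.3.** *If $A$ is blocking and $r\ge1$ is an integer, then no solution $E:\mathbb Z\to\mathbb C$ of $h*E=e_\omega$ vanishes on $A+qr\{0,\dots,L-1\}$.*

*Proof.* A solution satisfies the linear recurrence of order $L$ with characteristic polynomial $(\lambda-e(\omega))\chi(\lambda)$. Hence

$$E(k)=\sum_{\lambda\in\Lambda}P_\lambda(k)\lambda^k$$

for polynomials $P_\lambda$. For $\lambda\ne e(\omega)$, the degree of $P_\lambda$ is less than the multiplicity of $\lambda$ in $\chi$. The degree of $P_{e(\omega)}$ is exactly $\mu(\omega)$, since a smaller degree would give $h*E=0$.

Suppose that $E$ vanishes on the stated set, and let $a\in A$. The sequence $i\mapsto E(a+qri)$ satisfies a recurrence of order $L$ with the nonzero roots $\lambda^{qr}$. It has $L$ consecutive zeros, so it vanishes identically.

By linear independence of polynomial multiples of distinct exponentials, the terms with $\lambda^{qr}=e(\omega)^{qr}$ sum to zero on their own. These are the terms with $\lambda=e(\omega+\xi)$ and $q\xi\in\mathbb Z$. Thus $\sum_\xi e(\xi a)P_{e(\omega+\xi)}$ is the zero polynomial.

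Let $b_\xi$ be the coefficient of degree $\mu(\omega)$ in $P_{e(\omega+\xi)}$. Then $b_0\ne0$, and for $\xi\ne0$ we can have $b_\xi\ne0$ only if $\mu(\omega+\xi)>\mu(\omega)$. The mask $\sum_\xi(b_\xi/b_0)e_\xi$ therefore satisfies (2.2) and vanishes at every $a\in A$, a contradiction. □

We now return to dimension $D$ and use the multidimensional Szemerédi theorem (Furstenberg and Katznelson, 1978). It states that, for every $\sigma>0$, every integer $s$ and all sufficiently large $n$, each subset of $Q_n$ with at least $\sigma n^D$ points contains $k+r\{0,\dots,s\}^D$ for some $k$ and some integer $r\ge1$.

**Lemma A.4.** *Assume (C1) or (C2). For every $\beta<\delta_0$ and every frequency $\omega$, there is $n\ge\max_dL_d$ such that no $E\in\mathbb C^{Q_n}$ with at most $\beta n^D$ nonzero entries satisfies $h*E=e_\omega$ on $Q_n^\circ$.*

*Proof.* Choose one $q$ that is valid for all pairs $(h_d,\omega_d)$. Call $A=\prod_dA_d$ a blocking product if each $A_d$ is blocking for $(h_d,\omega_d)$. Let $S$ be the support of $E$, with $|S|\le\beta n^D$.

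*Step 1.* We show that, for large $n$, some blocking product $A$ satisfies

$$|\{k\in Q_n:k+A\subset Q_n\setminus S\}|\ge\sigma n^D, \tag{A-4}$$

where $\sigma>0$ depends on neither $n$ nor $S$.

Under (C1), every mask satisfying (2.2) at $\omega$ has at least $\delta_0q$ nonzero values in each interval of $q$ sites. If such an interval contains fewer than $\delta_0q$ points of $S$, its remaining sites therefore form a blocking set. Each site lies in at most $q$ intervals, so at most $|S|/\delta_0$ intervals fail this test. There are at most $2^q$ patterns of remaining sites. Hence (A-4) holds with any $\sigma<2^{-q}(1-\beta/\delta_0)$.

Under (C2), each coordinate has a blocking set with at most $1/\delta_d$ points. Write $m=m_d$ and let $p$ satisfy (2.2) at $\omega_d$. There are three cases.

- If $m\omega_d\notin\mathbb Z$, then every $\xi\in\Xi(p)$ has $m(\omega_d+\xi)\in\mathbb Z$. Hence $p(m)-1=e(-m\omega_d)(p(0)-1)$, and $\{0,m\}$ is blocking.
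- If $\omega_d$ is a zero of maximal multiplicity, then $p\equiv1$, and $\{0\}$ is blocking.
- Otherwise we are in case (a) with $\omega_d=0$. Then $p$ has period $m$ and mean one, so $\{0,\dots,m-1\}$ is blocking.

The product $A$ has at most $1/\delta_0$ points, so at most $|S|/\delta_0$ of its translates meet $S$. Hence (A-4) holds with any $\sigma<1-\beta/\delta_0$.

*Step 2.* Apply Szemerédi's theorem to the set in (A-4), with $s=q\max_dL_d$. For large $n$, the set $Q_n\setminus S$ contains a product

$$F=\prod_dF_d,\qquad F_d=k_d+A_d+qr\{0,\dots,L_d-1\}.$$

*Step 3.* Let $M_d$ be the matrix of convolution with $h_d$, from functions on $\{1,\dots,n\}$ to functions on $\{L_d,\dots,n\}$. The end entries of $h_d$ are nonzero, so any solution of $M_dx=e_{\omega_d}$ extends to a solution on $\mathbb Z$. By Lemma A.3, $e_{\omega_d}$ is not the image of a vector vanishing on $F_d$.

There is thus a linear functional $\phi_d$ with $\phi_d(e_{\omega_d})=1$ such that $\phi_dM_d$ is supported on $F_d$. Put $\phi=\bigotimes_d\phi_d$ and $M=\bigotimes_dM_d$. Then $\phi M$ is supported on $F$, where $E$ vanishes. Hence $\phi(ME)=0$, whereas $\phi(e_\omega)=1$. □

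### *A.3. Properties of the Trimmed Estimator*

**Lemma A.5.** *Assume (C1) or (C2), and let $0\le\beta<\delta_0$. There is $\kappa(\beta)\in(0,1]$, depending only on $h$ and $\beta$, such that for every $X\in\mathcal G$, with probability tending to one,*

$$\frac1N\sum_{k\in I}(h*y)_k^2\ge\kappa(\beta)\,\nu^2(X)\quad\text{for all } y \text{ with }\Delta(y,X)\le\beta N .$$

*Proof.* Fix $\beta'\in(\beta,\delta_0)$, and call a subset of a cube *sparse* if it contains at most a fraction $\beta'$ of the sites. For $S\subset Q_n$, let $V_S\subset\mathbb C^{Q_n^\circ}$ be the space of outputs $h*E$ with $E$ supported on $S$. Let $P_S$ be the orthogonal projection onto $V_S^\perp$. It is a real matrix, because $h$ is real.

*Step 1: uniformity in the frequency.* Let $O_n$ be the set of $\omega$ such that $P_Se_\omega\ne0$ for every sparse $S\subset Q_n$. These sets are open, and by Lemma A.4 they cover the torus.

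Moreover, $O_n\subset O_{n'}$ if $n$ divides $n'$. Indeed, a sparse subset of $Q_{n'}$ is sparse in one of the cubes of side $n$ that partition $Q_{n'}$, and translation only multiplies $e_\omega$ by a nonzero constant. By compactness, a single $O_n$ is the whole torus. Fix this $n$. By continuity there is $\kappa_0>0$ with

$$\|P_Se_\omega\|^2\ge\kappa_0\quad\text{for all }\omega\text{ and all sparse }S\subset Q_n.$$

*Step 2: uniformity in the field.* Let $F_W$ be the spectral measure of $W=h*X$, which has total mass $\nu^2=\nu^2(X)$. Restricting $W$ to $Q_n^\circ$, we have for sparse $S$

$$\mathbb E\|P_SW\|^2=\int\|P_Se_\omega\|^2\,dF_W(\omega)\ge\kappa_0\nu^2 .$$

The covariance of the centred Gaussian vector $P_SW$ thus has an eigenvalue of at least $\kappa_0\nu^2/n^D$. Consequently,

$$\mathbb P\big[\|P_SW\|^2\le x\nu^2\big]\le\mathbb P\big[\chi_1^2\le xn^D/\kappa_0\big]\le\sqrt{xn^D/\kappa_0}.$$

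Call $Q_n$ *flat* if $\|P_SW\|^2\le x\nu^2$ for some sparse $S$, and define flat translates of $Q_n$ likewise. Put $\sigma=(1-\beta/\beta')/4$. A union bound over $S$ gives $x>0$, independent of $X$, for which $Q_n$ is flat with probability at most $\sigma$.

*Step 3: counting.* Since $b\to\infty$, there are $N(1+o(1))$ translates of $Q_n$ that lie within a single tile. By the mean ergodic theorem, with probability tending to one, at most $2\sigma N$ of them are flat.

Let $\Delta(y,X)\le\beta N$. Each site lies in at most $n^D$ translates, so the sites where $y\neq X$ fail to be sparse in at most $\beta N/\beta'=(1-4\sigma)N$ translates. For large $K$, at least $\sigma N$ translates $B$ remain. On each of them $h*y-W$ belongs to the corresponding translate of a space $V_S$ with $S$ sparse, so

$$\sum_{k\in B^\circ}(h*y)_k^2\ge x\nu^2 .$$

Summing over $B$ counts each coefficient at most $n^D$ times. The claim follows with $\kappa(\beta)=\min(1,\sigma x/n^D)$. □

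*Proof of Theorem 3.2.* Take $\alpha=\delta_0/2$ and $\varepsilon<\alpha$, and let $\Delta(z,X)\le\varepsilon N$. The field $X$ is feasible in (3.1), so $\check\nu^2(z)\le N^{-1}\sum_{k\in Q_K}W_k^2$. This average converges in probability to $\nu^2$. On the other hand, every feasible $y$ satisfies $\Delta(y,X)\le(\alpha+\varepsilon)N$, and $\alpha+\varepsilon<\delta_0$. By Lemma A.5, with probability tending to one and for all such $z$,

$$\kappa(\alpha+\varepsilon)\,\nu^2\le\check\nu^2(z)\le2\nu^2. \tag{A-5}$$

It remains to show that $\delta_0=\delta(h)$ under (C2). Theorem 3.1 and (A-5) give $\delta_0\le\delta(h)$. Conversely, take $p_d=m_d\mathbf 1_{m_d\mathbb Z}$ in case (a) and $p_d=w_{m_d}$ in case (b). These masks satisfy (2.2) at $0$ and at $1/(2m_d)$ respectively. Their tensor product has density $\delta_0$. It is admissible, because each ratio in (2.1) is a product of factors that equal one when $\xi_d=0$ and can be made arbitrarily small when $\xi_d\ne0$. □

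*Proof of Corollary 3.2.* Take $\kappa=\kappa(\alpha)$. The projected estimator is always within a constant factor of $\check\nu^2$, so it has the same breakdown point. On clean data, (A-5) with $\varepsilon=0$ shows that the interval contains $[2\nu^2/3,\,2\nu^2]$ with probability tending to one. A consistent estimator is then left unchanged with probability tending to one. □

### *A.4. Huber's Proposal 2*

*Proof of Proposition 3.1.* (i) If $\Delta(z,X)\le\varepsilon N$, then $\sup_x|\Psi_z(x)-\Psi_X(x)|\le c^2\varepsilon\ell+o(1)$. By ergodicity, $\Psi_X(x\nu^2)$ converges in probability to $\mathbb E\min(\chi_1^2/x,c^2)$. This function of $x$ equals $a(c)$ at $x=1$ and has a negative derivative there. Since $\Psi_z$ is nonincreasing, it suffices to evaluate at $x=\exp(\pm c_2\varepsilon\ell)$, with $c_2$ large and then $c_1$ small.

(ii) Put $\tau=a(c)/c^2\in(0,1)$ and let $C$ be arbitrary. We show that the breakdown point is at most $\tau/L$ and at most $(1-\tau)\delta(h)$.

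First take a subcube with $\varphi N(1+o(1))$ sites, where $\tau<\varphi<1$, and place very large outliers at its sites in $\prod_dL_d\mathbb Z$. This uses a fraction $\varphi/L+o(1)$ of the data. As $\ell=L$, a fraction $\varphi+o(1)$ of the coefficients becomes arbitrarily large. Then $\Psi_z(C\nu^2)>a(c)$ for large $K$, so $\hat\nu_c^2(z)\ge C\nu^2$. Letting $\varphi\downarrow\tau$ gives the first bound.

Next take $1-\tau<\varphi<1$ and $\beta>\delta(h)$, and couple the fields of (A-3) on such a subcube. Let $z$ equal $X$ on the subcube and $Y_0$ elsewhere. By Markov's inequality, $\Delta(z,Y_0)\le\varphi\beta N$ with probability bounded away from zero. Moreover,

$$\Psi_z\big(\nu^2(Y_0)/C\big)\le(1-\varphi)c^2+C\,\frac{\nu^2(X)}{\nu^2(Y_0)}+o_P(1).$$

If the ratio in (A-3) is large enough, this is less than $a(c)$ with probability tending to one, so $\hat\nu_c^2(z)\le\nu^2(Y_0)/C$. Letting $\varphi\downarrow1-\tau$ and $\beta\downarrow\delta(h)$ gives the second bound.

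For every $\tau$, the smaller of the two bounds is at most $1/(L+1/\delta(h))$. □
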